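# Lower Bounds for Checking the Possibility of Braess Paradox in Dynamic Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braess paradox occurs when closing some links of a traffic network lowers the latency at equilibrium; a net is *vulnerable* if this happens for some latency functions and demand. Fiorenza, Gorla and Salvo check vulnerability under edge removals in O(m) amortized time, by discarding edges that can no longer matter and rescanning the others. We prove limits on shrinking or preprocessing a net, by building nets that run an arbitrary branching program on an input written by edge removals.

First, even if only k = O(log m) edges, known in advance, may be removed, a summary that replaces the net may need 2^{k/4} = Ω(m log m) bits, as many as the net itself up to a constant factor. Second, a deterministic algorithm that keeps the net, marks on redundant edges and S further bits of preprocessing needs Ω(m/S) accesses to the net for some sequence of O(log S) removals. Both bounds are unconditional. Third, if we ask whether any target in a given set is vulnerable, polynomial preprocessing cannot yield O(m^{1−ε}) worst-case decremental or amortized fully dynamic time, unless satisfiability of branching programs has an exponential speed-up.

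Cycles are essential for these bounds: acyclic nets have summaries of k^{O(1)} log m bits, which a randomized algorithm builds in polynomial time and queries with k^{O(1)} arithmetic operations.

## 1 Introduction

In selfish routing, every agent picks a fastest route from a source s to a target t, and the latency of each edge depends on the traffic it carries. The resulting steady state is the Wardrop equilibrium [22].

The standard example is the Wheatstone graph 𝒲, with edges s→u, s→v, u→v, u→t and v→t. Let s→u and v→t have latency equal to their load, let s→v and u→t have latency 1, and let u→v be free. One unit of traffic then follows s→u→v→t and pays 2. Once u→v is closed, the traffic splits evenly and pays 3/2. This is *Braess paradox* [6].

Roughgarden [20] asked which nets are *vulnerable*, that is, exhibit the paradox for some latencies and demand. They were characterized in [17] for undirected graphs and in [7, 9] for directed ones. On a directed net with n nodes and m edges, vulnerability can be decided in time O(nm²) [8], later improved to O(m²) [16].

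Fiorenza, Gorla and Salvo recently turned to nets that change over time. They obtain O(m) amortized time per edge insertion [11] and per edge removal [10], and they leave the fully dynamic case open. Their decremental algorithm rests on one observation: an edge that lies on no simple st-path stays useless after further removals, so it can be dropped for good.

It is natural to hope that much more can be dropped. Suppose that only k edges may fail. For st-reachability, the rest of the graph can be replaced by O(k²) bits, which record reachability among s, t and the endpoints of those edges. Moreover, after polynomial preprocessing, any k failures can be handled in time polynomial in k and log n [5]. Small summaries also exist for distances and matchings [3], where exponential lower bounds are given for some other problems.

Placing a copy of 𝒲 in series after an arbitrary graph turns reachability into vulnerability. So the conditional lower bounds for dynamic reachability [2] carry over, but they cannot exclude improvements of this kind. We are not aware of other lower bounds for dynamic vulnerability.

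Here we show that vulnerability is very different from reachability. After some background in Section 2, we build in Section 3 a net that runs any given branching program, with linear overhead and four removable edges per layer. In Section 4 we derive three lower bounds.

1. **Summaries.** There are nets with k = O(log m) removable edges whose summaries need 2^{k/4} = Ω(m log m) bits. Some of these nets cannot be shrunk by more than a constant factor, by discarding edges or in any other way (Theorem 6).
2. **Algorithms that keep the net.** If the preprocessing of a deterministic algorithm leaves only marks on redundant edges and S further bits, then some removal costs Ω(m/(S log S)). This holds even when the O(log S) removable edges are announced in advance (Theorem 7).
3. **Several targets.** Suppose we must report whether some target in a given set is vulnerable. Update time O(m^{1−ε}) after polynomial preprocessing, either worst-case decremental or amortized fully dynamic, would give an exponential speed-up for satisfiability of branching programs (Theorem 8).

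In Section 5 we show that these phenomena disappear on acyclic nets. Section 6 concludes the paper, and some definitions and one proof are given in the Appendices. Our decremental bounds concern short sequences of removals. They do not bound the cost amortized over Θ(m) removals.

## 2 Preliminaries

Graphs are directed, parallel edges are allowed, and all paths are simple. A *net* (G, s, t) is a graph with two distinct nodes, the source s and the target t. An edge is *redundant* if no st-path contains it, and a net without redundant edges is *irredundant*. The union of all st-paths is the *maximal irredundant subnet*, written MIS(G, s, t). Logarithms are in base 2.

A net is *series-parallel* if it is built from single edges by two operations. The series composition A·B identifies the target of A with the source of B. The parallel composition A ∥ B identifies the two sources and the two targets.

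An *st-embedding* of 𝒲 consists of a subdivision of 𝒲 in G, a path from s to its source, and a path from its target to t. These two paths may be trivial, are disjoint from each other, and meet the subdivision only in the stated endpoints.

Vulnerability is defined in Appendix A. We use it only through the following characterizations.

**Theorem 1 ([7, 9]).** *For a net with at least one st-path, the following are equivalent: (a) it is vulnerable; (b) it has an st-embedding of 𝒲; (c) its MIS is not series-parallel. A net without st-paths is not vulnerable.*

The next notion adapts the dynamic sketches of Assadi, Khanna, Li and Tannen [3] to edge removals.

**Definition 2.** Let K be a list of k *removable* edges of a net. A *summary scheme* encodes the net and K as a bit string. From that string alone, a decoder must determine whether (G − F, s, t) is vulnerable, for any F ⊆ K given by its positions in the list. A randomized scheme must be correct with probability at least 2/3 for each F. Two nets with k removable edges each are *equivalent* if they give the same answer for every F.

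**Definition 3.** A *branching program* of length d has nonempty, disjoint sets of states Q_0, …, Q_d and transition maps δ_j : Q_{j−1} × {0,1} → Q_j. For q ∈ Q_0 and x ∈ {0,1}^d, we write δ*(q, x) for the state of Q_d reached from q by reading x_1, …, x_d.

## 3 A Net that Runs a Branching Program

The idea is to make an st-path cross the net twice. On the way out, it travels along one two-way road per layer, in the direction dictated by the input. On the way back, it must cross each road through the lane it has not used, and this forces it to trace a computation of the program.

Letting one path occupy nodes that another needs is the principle behind the hardness of directed disjoint paths [12]. The additional difficulty here is that the roads and crossings must never create a copy of 𝒲 on their own.

### 3.1 One Layer

Let G′ be any graph with a distinguished node z′. Let q_1, …, q_w be new nodes. For each i and each β ∈ {0,1}, let δ(q_i, β) be a node of G′ that is different from z′ and reachable from it.

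We extend G′ with the nodes q_i, with further new nodes z, c_0, …, c_w, f_1, …, f_w, b_1, …, b_w, and with the following edges, for i = 1, …, w (see Fig. 1):

- the *forward lane* c_{i−1} → f_i → c_i and the *backward lane* c_i → b_i → c_{i−1};
- the *exit edges* f_i → q_i and b_i → q_i;
- the *return edges* δ(q_i, 0) → b_i and δ(q_i, 1) → f_i.

We also add two *0-switches*, z → c_0 and c_w → z′, and two *1-switches*, z → c_w and c_0 → z′.

```
                 δ(q_i,1)
                    ↓
             ┌───→ f_i ────┐
             │      ↓      ↓
     ···  c_{i-1}  q_i    c_i  ···
             ↑      ↑      │
             └──── b_i ←───┘
                    ↑
                 δ(q_i,0)
```
**Figure 1.** The part of a layer that belongs to the state q_i.

Let G^β be the resulting graph with the two (1−β)-switches removed. The nodes q_i have no outgoing edges in it.

**Proposition 4.** *For all i and β, the net (G^β, z, q_i) is vulnerable if and only if (G′, z′, δ(q_i, β)) is vulnerable.*

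*Proof.* Reversing the order of the states and exchanging the two lanes exchanges the roles of 0 and 1. So we may assume β = 0. Let q′ = δ(q_i, 0), and split the forward route from z to z′ around the edge f_i → c_i:

A = z c_0 f_1 c_1 … c_{i−1} f_i,  B = c_i f_{i+1} c_{i+1} … c_w z′.

We claim that the paths from z to q_i are exactly the following:

1. A, followed by f_i → q_i;
2. A, followed by f_i → c_i → b_i → q_i;
3. A, then f_i → c_i, then B, then any path from z′ to q′ in G′, then q′ → b_i → q_i.

All of these are paths. Conversely, a path from z to q_i starts with z → c_0 and follows the forward lane for a while. There are three cases.

- It leaves the lane at some f_h. Then it enters q_h and must end there. So h = i, and the path is of type 1.
- It leaves the lane through some edge c_h → b_h. The successors of b_h are q_h and c_{h−1}, and the latter has already been visited. So h = i, and the path is of type 2.
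- It reaches z′. Then it has visited every c_h and every f_h. It must leave G′ through a return edge, and the head of that edge must be some b_h. Again only q_h can follow. So h = i, and the path is of type 3.

This proves the claim. Writing H′ = MIS(G′, z′, q′), we obtain

MIS(G^0, z, q_i) = A · [ (f_i→q_i) ∥ ( (f_i→c_i) · C · (b_i→q_i) ) ],

where

C = (c_i→b_i) ∥ ( B · H′ · (q′→b_i) ).

If (G′, z′, q′) is not vulnerable, then H′ is series-parallel, and so is this MIS. If (G′, z′, q′) is vulnerable, take an embedding of 𝒲 in it. Prefix the embedding with the forward route from z to z′ and append q′ → b_i → q_i. The result is an embedding in (G^0, z, q_i). In both cases Theorem 1 applies. ∎

### 3.2 Main Theorem

Fix a branching program of length d. A *base* for it is a graph D that contains the states of Q_d as nodes, together with a further node z_d from which all of them are reachable.

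Put G_d = D. For j = d, …, 1, obtain G_{j−1} by adding a layer to G′ = G_j, with z′ = z_j, states Q_{j−1} and transitions δ_j. The new node z is called z_{j−1}.

Let G = G_0 and s = z_0, and let K be the list of all 4d switches. For x ∈ {0,1}^d, let G^x be obtained from G by removing the two (1−x_j)-switches of the j-th layer, for every j.

**Theorem 5.** *The graph G has |E(D)| + 8 Σ_{j<d} |Q_j| + 4d edges. For all q ∈ Q_0 and x ∈ {0,1}^d, the net (G^x, s, q) is vulnerable if and only if (D, z_d, δ\*(q, x)) is vulnerable.*

*Proof.* A layer with w states adds 8w + 4 edges. After the removals, every state of Q_j is still reachable from z_j in G_j. This holds by assumption for j = d, and through a path of type 1 for j < d. Hence Proposition 4 applies to the layers 1, …, d in turn. ∎

When Q_d = {0,1}, we use the *standard base*: an edge from z_d to the state 0, and a copy of 𝒲 from z_d to the state 1. With this base, (G^x, s, q) is vulnerable exactly when δ*(q, x) = 1.

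## 4 Lower Bounds for Checking Vulnerability

### 4.1 Summaries

Every net has a summary of 2^k bits, the table of all answers. It also has one of O(m log m) bits, the net itself. In the worst case, the first is optimal up to a constant factor in the exponent, and the second up to a constant factor.

**Theorem 6.** *For every d ≥ 2 there is a family of nets, each with k = 4d removable edges and m = O(2^d/d) edges, such that:*

1. *every deterministic summary scheme uses at least 2^d = Ω(m log m) bits on some net of the family;*
2. *every randomized summary scheme uses Ω(2^d) bits on some net of the family;*
3. *for some net of the family, every equivalent net has Ω(2^d/d) = Ω(m) edges.*

*Proof.* For each function g : {0,1}^d → {0,1}, we use the classical program made of its subfunctions [15]. The states in Q_j are the distinct functions obtained from g by fixing its first j arguments, except that we always let Q_d = {0,1}. Each transition fixes one more argument. Thus Q_0 = {g} and

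|Q_j| ≤ min(2^j, 2^{2^{d−j}}).

The layers with j ≤ d − log d + 1 have at most 4·2^d/d states in total. Each other layer has 2^{d−j} < d/2, and so at most 2^{d/2} states. Hence there are O(2^d/d) states.

Apply Theorem 5 with the standard base, taking the only state of Q_0 as the target t. We get a net with O(2^d/d) edges in which (G^x, s, t) is vulnerable if and only if g(x) = 1. The positions in K of the removed edges depend only on x.

A deterministic summary therefore determines g. There are 2^{2^d} functions g, and fewer strings of length less than 2^d. This proves the first claim.

A randomized summary is a message from which any chosen entry of the 2^d-bit table of g can be recovered with probability 2/3. Such a message needs Ω(2^d) bits, by the one-way communication bound for the Index problem [14]. This proves the second claim.

Finally, an equivalent net with m′ edges yields a deterministic summary of O(m′ log m′) bits. So for some g, every equivalent net satisfies m′ log m′ = Ω(2^d), which gives m′ = Ω(2^d/d). ∎

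In the third claim, the equivalent net need not be a subnet, and the time spent finding it is unrestricted. The claim thus covers every rule for discarding, contracting or replacing parts of a net that preserves the answers.

### 4.2 Algorithms that Keep the Net

The algorithm of [10] does not give up the net. It keeps the net, a set of edges known to be redundant, and the current answer. We now consider algorithms of this kind, with some additional memory.

An *algorithm with S bits of preprocessing* receives the net and K, and computes for as long as it likes. It may mark any redundant edges, and it stores a string of at most S bits. It then receives the removals, and must report after each one whether the net is vulnerable. In this phase its working memory is unlimited. We charge it only for *probes*, each of which returns one entry in the list of incoming or outgoing edges of a node.

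**Theorem 7.** *For all integers S ≥ 2 and L ≥ 1 there is a family of irredundant nets, with m = Θ(SL) edges and O(log S) removable edges, that has the following property. Every deterministic algorithm with S bits of preprocessing makes at least L = Ω(m/S) probes on some net of the family and some sequence of O(log S) removals.*

*Proof.* Let N = 2^d be the power of two with S < N ≤ 2S. Take as program the complete binary tree of depth d + 1. Its root is the target, and its leaves are the pairs (y, β) with y ∈ {0,1}^d and β ∈ {0,1}.

The base depends on NL bits a_{y,i}, with 1 ≤ i ≤ L. Its source is z = z_{d+1}. For each y it has nodes p_{y,i,β}, for 0 ≤ i ≤ L, where p_{y,L,β} is the leaf (y, β). For each y it also contains:

- an edge from z to p_{y,0,0};
- a separate copy of 𝒲 from z to p_{y,0,1};
- the edges p_{y,i−1,β} → p_{y,i,β⊕a_{y,i}}, for all β and all 1 ≤ i ≤ L.

The resulting net has Θ(NL) edges. The leaf (y, 0) is reached through the copy of 𝒲 exactly when a_{y,1} ⊕ … ⊕ a_{y,L} = 1, and through a unique path otherwise. By Theorem 5, the answer after the 2(d+1) removals that encode x = (y, 0) is this parity.

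The initial net is irredundant. Indeed, by the description of the paths in Proposition 4, the MIS of G^x contains:

- the lanes and switches selected by x;
- the exit edges of the states visited on input x;
- the return edges of the transitions taken;
- all paths of the base that end in the leaf x.

As x varies, these cover every edge. So the preprocessing cannot mark anything.

All nets of the family have the same nodes, degrees and switches, and the result of a probe depends on at most one bit a_{y,i}. Fix a stored string σ. For each y, run the algorithm with σ on the removals for (y, 0), and cut the run off before its L-th probe, with an arbitrary answer if it has given none. This defines a decision tree of depth at most L − 1.

We show that these N trees are all correct on exactly a 2^{−N} fraction of the nets. This is a case of the product theorem of Nisan, Rudich and Saks [19], and we include a direct proof.

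Put ξ_{y,i} = (−1)^{a_{y,i}} and χ_y = Π_i ξ_{y,i}. Let h_y be the output of the y-th tree, with −1 for "vulnerable" and 1 otherwise. Then h_y is a polynomial of degree at most L − 1 in the ξ's. For uniformly random bits, all trees are correct with probability

E[ Π_y (1 + χ_y h_y)/2 ] = 2^{−N} Σ_{I ⊆ {0,1}^d} E[ Π_{y∈I} χ_y · Π_{y∈I} h_y ].

For I ≠ ∅, the first product is a monomial in |I|·L distinct variables and the second has smaller degree, so the expectation is 0. Hence the probability is 2^{−N}.

There are at most 2^{S+1} − 1 < 2^N strings σ. So there is a net for which no string makes all N trees correct. On that net, a correct algorithm makes at least L probes for some y. ∎

In particular, some single removal costs Ω(m/(S log S)). With S = m^{o(1)} bits this is m^{1−o(1)}.

### 4.3 Several Targets

We now lift the restriction on memory. Given G, a source s and a set T of targets, the *multi-target problem* asks whether (G, s, t) is vulnerable for some t ∈ T. Each target is judged on its own, so this differs from vulnerability of multi-commodity nets.

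We reduce from the following problem, used as a source of hardness in [1]. An instance of *BP-SAT* is a branching program with M states, a single start state and Q_d = {0,1}. Each layer is labelled with one of ν Boolean variables, with repetitions allowed. The question is whether some assignment leads to the state 1.

Exhaustive search takes time 2^ν M^{O(1)}, and we know of no algorithm that takes time 2^{(1−γ)ν} M^{O(1)} for a constant γ > 0. BP-SAT includes satisfiability of CNF formulas of unbounded width. As far as we know, the subexponential algorithms recently reported for bounded width (see [18]) do not give such a bound.

**Theorem 8.** *Let c ≥ 1 and 0 < ε < 1 be constants. Suppose that the multi-target problem has an algorithm with preprocessing time O(m^c) that does one of the following:*

- *(a) it processes each edge removal, and reports the answer, in worst-case time O(m^{1−ε});*
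- *(b) it processes each insertion or removal, and reports the answer, in amortized time O(m^{1−ε});*
- *(c) given any set F of edges, it reports the answer for G − F in time m^{1−ε}|F|^{O(1)}.*

*Then BP-SAT can be solved in time 2^{(1−ε/(2c))ν} M^{O(1)}. If the given algorithm is randomized with bounded error, so is the resulting one.*

*Proof.* We split the variables unevenly, as in [2]. Let r = ⌊ν/(2c)⌋. For every assignment α to the first r variables, make a copy of the program. In this copy, the layers labelled with those variables follow α, whatever bit they read.

Join the 2^r copies layer by layer, keeping them disjoint except for a common last layer {0,1}. Apply Theorem 5 with the standard base, and let T be the set of the 2^r start states. The graph has m = O(2^r M) edges, so preprocessing takes time O(2^{ν/2} M^c).

Now consider an assignment α′ to the other ν − r variables. Let x_j be the value that α′ gives to the label of layer j, or 0 if that label is among the first r variables. By Theorem 5, the target that belongs to α is vulnerable in G^x if and only if the program accepts (α, α′). So one multi-target answer, obtained after 2d ≤ 2M removals, tests all 2^r extensions of α′.

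We do this for every α′. Between two tests, in case (a) we restore the data structure by undoing its memory writes, and in case (b) we reinsert the removed edges. In all three cases, the tests take total time

2^{ν−r} · (2^r M)^{1−ε} · M^{O(1)} = 2^{ν−εr} M^{O(1)}.

Since ε/(2c) ≤ 1/2, the bound follows. For a randomized algorithm, we run O(ν) independent copies and take the majority in each test. ∎

## 5 A Compact Summary for Acyclic Nets

The two-way roads of Section 3 create cycles, and this cannot be avoided. In an acyclic net, vulnerability has a witness made of four nodes. The following criterion is close to the dominator conditions of [4].

**Proposition 9.** *An acyclic net (G, s, t) is vulnerable if and only if there are nodes u and v, and distinct successors a and a′ of u, such that:*

1. *u is reachable from s, and t is reachable from v;*
2. *some path from s to v avoids u;*
3. *there are two node-disjoint, possibly trivial, paths from {a, a′} to {v, t}.*

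*Proof.* Given an st-embedding of 𝒲, let u and v be the images of its two middle nodes. The embedding contains paths from u to v and from u to t that share only u. Let a and a′ be their second nodes. All three conditions then hold.

For the converse, we first prove a property of series-parallel nets: *if v is reachable from u, then some node w lies on every sv-path and on every ut-path.* We use induction on the net. If u = s, take w = s, and if v = t, take w = t. Otherwise u and v are both inner nodes, and there are two cases.

- In a parallel composition, u and v lie in the same component. That component contains all the paths in question, so induction applies.
- In a series composition, if u lies in the first component and v in the second, take the node that the components share. Otherwise u and v lie in the same component, and the node given by induction for that component works.

Now assume conditions 1–3. By condition 3, there are paths P from u to v and P′ from u to t that share only u. In an acyclic graph every walk is a path. So P, P′ and the paths of conditions 1 and 2 all lie in the MIS.

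Suppose that the MIS is series-parallel, and let w be as above. Then w lies on P′, so it is reachable from u. It also lies on the sv-path formed by an su-path and P, and by acyclicity it must lie on P. Hence w = u, which contradicts condition 2. By Theorem 1, the net is vulnerable. ∎

The three conditions can be expressed by one polynomial of degree six in the entries of a matrix inverse. This gives the following result, proved in Appendix B.

**Theorem 10.** *Let G be acyclic, with m ≥ 3 edges, a source s, a set T of targets and a list K of k ≥ 1 removable edges. A randomized polynomial-time algorithm builds a summary of O(k^{12} log m) bits with the following property. For each nonempty F ⊆ K, the multi-target answer for G − F is computed from the summary with O(|F|^{12}) operations on O(log m)-bit numbers, and it is correct with probability at least 1 − 1/m.*

*There also exists a summary of O(k^{12}(k + log m)) bits that is correct for all F ⊆ K.*

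For k = O(log m), an acyclic net can thus be replaced by polylogarithmically many bits and never probed again, in contrast with Theorems 6 and 7. If K contains all edges, we get an algorithm of type (c) in Theorem 8 for acyclic nets.

## 6 Conclusions

The algorithm of [10] breaks cycles by discarding redundant edges. We have shown that, before the removals are known, the cycles of a net can encode an arbitrary Boolean function of them. With O(log m) removable edges, an acyclic net has a summary of polylogarithmic size, whereas a general net may need Θ(m log m) bits. A fully dynamic algorithm for general nets therefore cannot rely on replacing the unchanging part of the net by a summary of size polynomial in the number of changing edges.

Theorem 7 restricts the preprocessing, and Theorem 8 uses many targets. We leave open whether, for a single target and unrestricted polynomial preprocessing, k removals can be handled in time polynomial in k and log m. It would also be interesting to know whether planar nets have small summaries.

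## References

1. A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends. STOC 2016.
2. A. Abboud, V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. FOCS 2014.
3. S. Assadi, S. Khanna, Y. Li, V. Tannen. Dynamic sketching for graph optimization problems with applications to cut-preserving sketches. arXiv:1510.03252, 2015.
4. W. Bein, J. Kamburowski, M. Stallmann. Optimal reduction of two-terminal directed acyclic graphs. SIAM J. Comput., 1992.
5. J. van den Brand, T. Saranurak. Sensitive distance and reachability oracles for large batch updates. FOCS 2019.
6. D. Braess. Über ein Paradoxon aus der Verkehrsplanung. Unternehmensforschung, 1968.
7. P. Cenciarelli, D. Gorla, I. Salvo. Inefficiencies in network models: a graph-theoretic perspective. Inf. Process. Lett., 2018.
8. P. Cenciarelli, D. Gorla, I. Salvo. A polynomial-time algorithm for detecting the possibility of Braess paradox in directed graphs. Algorithmica, 2019.
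9. X. Chen, Z. Diao, X. Hu. Network characterizations for excluding Braess's paradox. Theory Comput. Syst., 2016.
10. D. Fiorenza, D. Gorla, I. Salvo. A decremental algorithm for checking the possibility of Braess paradox in dynamic nets. arXiv:2610.06373, 2026.
11. D. Fiorenza, D. Gorla, I. Salvo. An incremental algorithm for checking the possibility of Braess paradox in dynamic nets. arXiv:2609.24719, 2026.
12. S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. Theor. Comput. Sci., 1980.
13. I. Gessel, G. Viennot. Binomial determinants, paths, and hook length formulae. Adv. Math., 1985.
14. I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Comput. Complexity, 1999.
15. H.-T. Liaw, C.-S. Lin. On the OBDD-representation of general Boolean functions. IEEE Trans. Comput., 1992.
16. A. Matsubayashi, Y. Saito. A faster algorithm for recognizing directed graphs invulnerable to Braess's paradox. ATMOS 2023.
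17. I. Milchtaich. Network topology and the efficiency of equilibrium. Games Econ. Behav., 2006.
18. MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650, 2026.
19. N. Nisan, S. Rudich, M. Saks. Products and help bits in decision trees. FOCS 1994.
20. T. Roughgarden. On the severity of Braess's paradox: designing networks for selfish users is hard. J. Comput. Syst. Sci., 2006.
21. J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. J. ACM, 1980.
22. J. G. Wardrop. Some theoretical aspects of road traffic research. Proc. Inst. Civil Engineers, 1952.

## A Traffic Networks and Vulnerability

A *flow* of value r distributes a total weight r over the st-paths. Each edge has a nonnegative, continuous, nondecreasing *latency function*, which is applied to the total weight of the paths through that edge. The latency of a path is the sum of the latencies of its edges.

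A flow is at *Wardrop equilibrium* if all paths of positive weight have minimum latency. This common latency depends only on the net, the latency functions and r [20]. A net is *vulnerable* if, for some r and some latency functions, it has a subnet with strictly smaller equilibrium latency.

## B Omitted Proof from Section 5

*Proof of Theorem 10.* We use low-rank updates of a matrix inverse, as is done for reachability in [5].

Subdivide every edge once, and treat the removal of an edge as the removal of its second half. By Theorem 1, this changes no answer. A node with two successors is now an original node, and its outgoing edges are never removed. Let 𝒯 be the set of tuples τ = (u, a, a′, v, t) in which t ∈ T and a, a′ are distinct successors of u. Then 𝒯 does not depend on F.

*A polynomial for vulnerability.* Give each edge e a variable y_e, and let A_F be the weighted adjacency matrix of G − F. Let X_F = (I − A_F)^{−1}. Its entry X_F(a, b) is the sum, over the paths from a to b, of the product of their variables. For τ ∈ 𝒯, define

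Φ_τ(F) = X_F(s,u) · X_F(v,t) · [X_F(s,v) − X_F(s,u) X_F(u,v)] · [X_F(a,v) X_F(a′,t) − X_F(a,t) X_F(a′,v)].

The factors correspond to the conditions of Proposition 9.

- The first two factors are nonzero exactly when condition 1 holds.
- The third factor is the sum over the sv-paths that avoid u, so it is nonzero exactly when condition 2 holds.
- By the Lindström–Gessel–Viennot lemma [13], the last factor is a signed sum over the pairs of node-disjoint paths from {a, a′} to {v, t}. Different pairs give different monomials, so it is nonzero exactly when condition 3 holds.

Take new variables r_τ and put Φ(F) = Σ_τ r_τ Φ_τ(F). Then Φ(F) is a nonzero polynomial, over any field, if and only if some target is vulnerable in G − F. Its degree is at most 12m + 1.

Choose a prime p > m(12m+1) with O(log m) bits, and give all variables independent uniform values modulo p. By the Schwartz–Zippel lemma [21], a nonzero Φ(F) evaluates to 0 with probability at most (12m+1)/p < 1/m.

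*The summary.* Let X = X_∅. For e, e′ ∈ K, put Z(e, e′) = X(head e, tail e′), and let Y be the diagonal matrix of the values y_e. Write Y_F and Z_F for their restrictions to F × F.

By acyclicity, Z_F is strictly triangular when F is sorted topologically. So the matrix M_F = Y_F (I + Z_F Y_F)^{−1} always exists. Woodbury's identity gives

X_F(a,b) = X(a,b) − Σ_{e,e′ ∈ F} X(a, tail e) · M_F(e,e′) · X(head e′, b).

Introduce k² variables μ_{e,e′}, one for each pair e, e′ ∈ K. In the definition of Φ, replace each X_F(a,b) by the affine form

X(a,b) − Σ_{e,e′ ∈ K} X(a, tail e) · μ_{e,e′} · X(head e′, b).

The result is a polynomial Ψ(μ) of degree at most six that does not depend on F. It has O(k^{12}) coefficients, and they can be computed in polynomial time. The summary consists of p, these coefficients, Y and Z.

*Queries.* Given F, compute M_F. The value Φ(F) is obtained by evaluating Ψ at M_F, extended by zeros outside F × F. Only the O(|F|^{12}) monomials whose variables are indexed by F × F contribute. We answer "vulnerable" if and only if the value is nonzero.

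Finally, take instead a prime p > 2^k(12m+1) with O(k + log m) bits. By the union bound, some choice of values is then correct for all 2^k sets F at once. This gives the last claim. ∎
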